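# LIPSCHITZ APPROXIMATION OF THE $L_1$-MEDIAN. EXACT COST IN HIGH DIMENSION ($l_q$-NORMS, $q\ge 3$, NON-COLLINEAR LAWS)

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $m(\mu)$ be the $L_1$-median of a law $\mu$ on $\mathbb R^d$ for the $l_q$-norm, $q>2$. Consider the laws which give mass at least $3/4$ to the unit ball and are uniformly non-collinear there. On this class, $m$ is Hölder of order $1/q$ for the bounded-Lipschitz metric, with a constant independent of $d$. We study the smallest Lipschitz constant of a map which stays within a small distance $\delta$ of $m$. For fixed $d$, it is of order $\delta^{-(q-1)}$. For $q\ge3$, we prove that its supremum over $d$ is finite, but of the larger order $\delta^{-q(q-2)}$. For the total variation metric, we obtain the exact order $\delta^{2-q}\min(d,\delta^{-q(q-1)})^{1-2/q}$ for all $q>2$ and $d\geq 2$. Consequences for the conditional $L_1$-median are given.

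**AMS subject classification:** 62G35; 62H12; 60B10; 46B80.

**Key-words and phrases:** $L_1$-median, BL-metric, Lipschitz approximation, sensitivity, lower bound, high dimension.

## 1 Introduction

### 1.1 Stability of the $L_1$-median. Objectives of the paper

An $L_1$-median of a probability measure $\mu$ on $(\mathbb R^d,\|.\|)$ is a minimizer of

$$\varphi_\mu(\alpha)=\int(\|t-\alpha\|-\|t\|)\,\mu(dt).$$

When the norm is strictly convex and no line carries $\mu$, the minimizer $m(\mu)$ exists, is unique and depends continuously on $\mu$ (Kemperman [10]). Cadre [4] studied this dependence for the $l_q$-norms. He stated a Hölder estimate of order $1/2$ for the bounded-Lipschitz metric and applied it to the conditional $L_1$-median (see Remark 2.1 below for the case $q>2$).

The median is not a Lipschitz function of the law. One may still try to improve on a Hölder estimate by changing the functional. If an error $\delta$ is accepted, how small can the Lipschitz constant be? For the total variation and bounded-Lipschitz metrics, this constant is a uniform version of the gross-error and local-shift sensitivities of Hampel [8].

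Stable substitutes for the median have been considered before. Durocher and Kirkpatrick [6] introduced the projection median, which approximates the Euclidean cost within a constant factor and is stable under small displacements of the points. Bonnet-Weill, Tacchi-Bénard and Zaupa [3] bound the influence of a part of the data on quadratically regularized medians, with a Hilbertian penalty. Vary, Martínez-Rubio and Rebeschini [13] study uniform stability of empirical risk minimization in non-Euclidean norms. We know of no earlier determination of the best Lipschitz constant for the $l_q$-median with $q>2$.

A bounded real function is Hölder of order $1/q$ if and only if, for every $\delta>0$, it is within $\delta$ of an $O(\delta^{1-q})$-Lipschitz function. This follows from the inf-convolution of McShane [11]. On the class of laws defined below, $m$ is Hölder of order $1/q$ with a dimension-free constant, so one might expect the answer $\delta^{1-q}$. On the other hand, uniformly continuous maps between infinite dimensional spaces need not be uniform limits of Lipschitz maps (Benyamini and Lindenstrauss [2], Chapter 2), so there might be no dimension-free bound at all.

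We show that neither happens. For $q\ge3$, the best dimension-free constant is of order

$$\delta^{-q(q-2)}.$$

For $q=4$, for instance, the cost is $\delta^{-3}$ in fixed dimension and $\delta^{-8}$ in high dimension. The lower bound holds for every functional. The upper bound comes from an M-functional which clips each coordinate at its own scale.

The setting is described in Section 1.2, the results in Section 2 and their proofs in Section 3.

### 1.2 General notations and hypotheses

Throughout, $q>2$ is real and $d\ge2$. We write $\|.\|$ for the $l_q$-norm on $\mathbb R^d$, $\|.\|_*$ for its dual norm and $B$ for its closed unit ball. We set $J(x)=|x|^{q-2}x$ for $x\in\mathbb R$, and let $J$ act on vectors coordinatewise.

The BL-metric and the total variation metric are

$$\pi(\mu,\nu)=\sup_{\sup|f|+\mathrm{Lip}(f)\le1}\Big|\int f\,d(\mu-\nu)\Big|,\qquad \tau(\mu,\nu)=\sup_{\sup|f|\le1}\Big|\int f\,d(\mu-\nu)\Big|.$$

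By duality, if $f$ takes values in a finite dimensional normed space, then

$$\Big\|\int f\,d(\mu-\nu)\Big\|\le\min\Big(\sup\|f\|\;\tau(\mu,\nu),\ (\sup\|f\|+\mathrm{Lip}(f))\,\pi(\mu,\nu)\Big).\tag{1.1}$$

Fix $\kappa\in\,]0,1/4]$. *We denote by $\mathcal N_d$ the set of probability measures $\mu$ on $\mathbb R^d$ such that*

$$\mu(B)\ge\frac34\qquad\text{and}\qquad\int_B\mathrm{dist}(t,\ell)\,\mu(dt)\ge\kappa\ \text{ for every straight line }\ell .$$

A *$\delta$-approximation* is a map $T:\mathcal N_d\to\mathbb R^d$ such that $\|T(\mu)-m(\mu)\|\le\delta$ for all $\mu\in\mathcal N_d$. For $\Delta\in\{\pi,\tau\}$, we let

$$L_\Delta(\delta,d)=\inf_T\ \sup_{\mu\ne\nu\in\mathcal N_d}\frac{\|T(\mu)-T(\nu)\|}{\Delta(\mu,\nu)},$$

where $T$ runs over all $\delta$-approximations. We also put

$$d_\delta=\min(d,\delta^{-q(q-1)}).$$

The positive constants $c,C,\delta_0$ depend only on $q$ and $\kappa$, and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

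**Remark 1.1** The set $\mathcal N_d$ is convex, and no moment is assumed. After a dilation, any law which is not carried by a line belongs to $\mathcal N_d$ for some $\kappa$.

**Remark 1.2** If $\mu\in\mathcal N_d$ and $\|\alpha\|\ge1$, splitting the integral over $B$ and $B^c$ gives $\varphi_\mu(\alpha)\ge(\|\alpha\|-3)/2$. Hence $\|m(\mu)\|\le3$.

## 2 The results

### 2.1 Lipschitz approximations of the $L_1$-median

**Theorem 2.1** *There exists $c_0=c_0(q)>0$ with the following property. Let $\delta>0$ and let $N$ be an integer with $1\le N\le\min(d-1,c_0\delta^{-q(q-1)})$. For every $\delta$-approximation $T$, there are finitely supported $\mu,\nu\in\mathcal N_d$ such that*

$$\|T(\mu)-T(\nu)\|\ge2\delta N^{-\frac1q},\qquad\tau(\mu,\nu)\le C\delta^{q-1}N^{\frac1q-1},\qquad\pi(\mu,\nu)\le C\delta^{q}N^{\frac1{q-1}-1}.$$

*Consequently, for $\delta\le\delta_0$ and $d\geq 2$,*

$$L_\tau(\delta,d)\ge c\,\delta^{2-q}d_\delta^{\,1-\frac2q},\qquad L_\pi(\delta,d)\ge c\,\delta^{1-q}\max\Big(1,\ d_\delta^{\,1-\frac1q-\frac1{q-1}}\Big).$$

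**Theorem 2.2** *For $\delta\le\delta_0$ and $d\ge2$,*

$$L_\tau(\delta,d)\le C\delta^{2-q}d_\delta^{\,1-\frac2q},\qquad L_\pi(\delta,d)\le C\min\Big(\delta^{1-q}d^{\,1-\frac2q},\ \delta^{-q\max(q-2,\frac{q-1}2)}\Big).$$

When $d_\delta=\delta^{-q(q-1)}$, both $\delta^{2-q}d_\delta^{1-2/q}$ and $\delta^{1-q}d_\delta^{1-1/q-1/(q-1)}$ equal $\delta^{-q(q-2)}$. The two theorems therefore give our main result.

**Corollary 2.1** *Let $\delta\le\delta_0$.*

*i) For all $q>2$ and $d\ge2$, $\ L_\tau(\delta,d)\asymp\delta^{2-q}\min(d,\delta^{-q(q-1)})^{1-2/q}$.*

*ii) For all $q>2$ and fixed $d$, $L_\pi(\delta,d)$ is of order $\delta^{1-q}$, with constants which may depend on $d$.*

*iii) For all $q\ge3$, $\ \sup_dL_\pi(\delta,d)\asymp\delta^{-q(q-2)}$, and this order is reached for every $d\ge\delta^{-q(q-1)}$.*

**Remark 2.1** Lemma 3.2 below, with $\delta=\min(\pi(\mu,\nu)^{1/q},\kappa/2)$, gives

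$$\|m(\mu)-m(\nu)\|\le C\pi(\mu,\nu)^{1/q}\quad\text{on }\mathcal N_d .$$

Theorem 2.1 with $T=m$ and $N=1$ shows that no larger exponent holds uniformly on $\mathcal N_d$. The exponent $1/2$ in Theorem 2.1 of [4] relies on the positivity of a Hessian bound $K(\mu,\gamma)$. For $q>2$, this positivity has to be assumed. Indeed, the Hessian of the norm vanishes on the coordinate axes away from $0$, so $K(\mu,\gamma)=0$ for the uniform law on $\{(\pm1,0),(0,\pm1)\}$. No result of [4] is used here.

**Remark 2.2** Assertion iii) covers all the non-Euclidean norms of [4], where $q$ is an integer. For $q=2$ there is no effect of the dimension, since Lemma 3.2 remains valid and already provides a Lipschitz map. For the metric $\pi$, we do not determine the exact order in intermediate dimensions, nor that of $\sup_dL_\pi(\delta,d)$ when $2<q<3$.

### 2.2 Consequences for the conditional $L_1$-median

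Let $|.|$ be a norm on $\mathbb R^p$, let $\mathcal C\subset\mathbb R^p$ be compact, and let $\mu_x$ be the law of $Y$ given $X=x$. The next assumption corresponds to a linear modulus of continuity in [4].

**(A)** For all $x,x'\in\mathcal C$, $\mu_x\in\mathcal N_d$ and $\pi(\mu_x,\mu_{x'})\le|x-x'|$.

**Corollary 2.2** *Let $q\ge3$ and $\delta\le\delta_0$. Under* **(A)**, *there is a $C\delta^{-q(q-2)}$-Lipschitz function $g$ on $\mathcal C$ with $\sup_{x\in\mathcal C}\|g(x)-m(\mu_x)\|\le\delta$. Conversely, there are $p$, $d$, $|.|$, $\mathcal C$ and a family satisfying* **(A)**, *all depending on $\delta$, for which every function within $\delta$ of $x\mapsto m(\mu_x)$ has Lipschitz constant at least $c\,\delta^{-q(q-2)}$.*

**Corollary 2.3** *Let $q>2$, $n\ge1$ and $d\ge2n+1$. For every estimator $\hat m$ built from $n$ independent observations with common law $\mu$, there exists $\mu\in\mathcal N_d$ such that*

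$$P\big(\|\hat m-m(\mu)\|>c\,n^{-1/(q(q-1))}\big)\ge1/2 .$$

**Remark 2.3** Corollary 2.3 applies to the conditional problem with $X$ independent of $Y$. For $q\ge3$, its exponent is at most $1/6$. Hence no estimator has a bound with the stochastic term $(nh_n^p)^{-1/4}$ of [4] uniformly in the law and the dimension. The argument is of the usual kind for stochastic convex optimization in $l_q$ (compare the lower bounds in [13]).

## 3 Proofs

### 3.1 Proof of Theorem 2.1

We use a cube of measures, as in the method of Assouad [1]. Let $e_0,\dots,e_N$ be distinct vectors of the canonical basis. Let $\nu_j$ be the uniform law on $\{\pm e_0,\pm e_j\}$, and write $[t]$ for the Dirac mass at $t$. For a constant $A_0\ge2$, set

$$r=2A_0\,\delta N^{1/(q(q-1))},\qquad c_0=(4A_0)^{-q(q-1)},$$

so that $4\delta\le r\le1/2$. For $x\in[-1,1]^N$, define

$$\mu_x=\frac{1-r^{q-1}}N\sum_{j=1}^N\nu_j+\frac{r^{q-1}}N\sum_{j=1}^N\Big(\frac{1+x_j}2[re_j]+\frac{1-x_j}2[-re_j]\Big).\tag{3.1}$$

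The following lemma is proved after the theorem.

**Lemma 3.1** *All the $\mu_x$ belong to $\mathcal N_d$. If $A_0=A_0(q)$ is large enough, there exists $a^*\ge2\delta N^{-1/q}$ such that $m(\mu_\sigma)=a^*\sum_{j=1}^N\sigma_je_j$ for all $\sigma\in\{-1,1\}^N$.*

**Proof of Theorem 2.1** Let $T_j$ be the coordinate of $T$ along $e_j$. By Lemma 3.1 and Hölder's inequality, for all $\sigma\in\{-1,1\}^N$,

$$\frac1N\sum_{j=1}^N\sigma_jT_j(\mu_\sigma)\ge a^*-\delta N^{-1/q}\ge\delta N^{-1/q}.$$

Let $\sigma^j$ be $\sigma$ with its $j$-th sign reversed. The average over $(\sigma,j)$ of $\sigma_j(T_j(\mu_\sigma)-T_j(\mu_{\sigma^j}))$ is twice that of $\sigma_jT_j(\mu_\sigma)$. Hence, for some $(\sigma,j)$,

$$\|T(\mu_\sigma)-T(\mu_{\sigma^j})\|\ge2\delta N^{-1/q}.\tag{3.2}$$

Moreover, $\tau(\mu_\sigma,\mu_{\sigma^j})=2r^{q-1}/N$ and $\pi(\mu_\sigma,\mu_{\sigma^j})\le2r^q/N$. This proves the first assertion. The second follows by taking $N=1$, and then the largest admissible $N$, which is $\asymp d_\delta$. □

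**Proof of Lemma 3.1** Project a line $\ell$ on the plane spanned by $e_0,e_j$. Its image lies in a line $\{\langle\xi,.\rangle=z\}$ of this plane, with $\|\xi\|_*=1$. Since the projection does not increase distances,

$$\int\mathrm{dist}(t,\ell)\,\nu_j(dt)\ge\int|\langle\xi,t\rangle-z|\,\nu_j(dt)\ge\frac{|\xi_0|+|\xi_j|}2\ge\frac12 .$$

As $1-r^{q-1}\ge1/2$, we get $\mu_x\in\mathcal N_d$.

Sign changes and permutations of coordinates are isometries, and the median is unique. So $m(\mu_\sigma)$ has the stated form, where $a^*$ minimizes the convex function

$$f(a)=\varphi_{\mu_{(1,\dots,1)}}(\alpha_a),\qquad\alpha_a=a(e_1+\dots+e_N).$$

It suffices to show that $f'(a)<0$ at $a=2\delta N^{-1/q}$. Put $G=Na^{q-1}$. Then $a\le\|\alpha_a\|=2\delta\le r/2$, $\ Na^q\le G$ and $r^{q-1}=A_0^{q-1}G$.

The derivatives in $a$ of $\|\alpha_a\pm e_0\|$ are at most $G$, and that of $\|\alpha_a+e_j\|$ is at most $1+G$. For $z\in\{r,1\}$,

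$$\frac d{da}\|\alpha_a-ze_j\|=\frac{-(z-a)^{q-1}+(N-1)a^{q-1}}{\|\alpha_a-ze_j\|^{q-1}} .$$

For $z=1$, we have $(1-a)^q\le\|\alpha_a-e_j\|^q\le(1-a)^q+G$, so this is at most $-1+2^{q+1}G$. For $z=r$, the norm lies in $[r/2,3r/2]$, so it is at most $-3^{1-q}+2^{q-1}G\,r^{1-q}$. The terms $+1$ and $-1$ cancel within each $\nu_j$. Thus

$$f'(a)\le2^{q+1}G-3^{1-q}r^{q-1}=G\big(2^{q+1}-(A_0/3)^{q-1}\big),$$

which is negative for $A_0$ large. □

### 3.2 Proof of Theorem 2.2

Fix $\Delta\in\{\pi,\tau\}$ and $\delta\le\delta_0\le\kappa/2$. Set

$$\varepsilon=\delta^q,\qquad b=1\ \text{ if }\Delta=\tau,\qquad b=1/\delta\ \text{ if }\Delta=\pi .$$

It is enough to construct $C\delta$-approximations. We first describe the construction and state its properties. The proofs of the lemmas follow that of the theorem.

**A smoothed median.** Let $F(x)=\int_0^{\|x\|}\min(z/\delta,1)^{q-1}dz$. This convex function satisfies $\|x\|-\delta\le F(x)\le\|x\|$, and its gradient is

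$$S(x)=J(x)/\max(\|x\|,\delta)^{q-1}.$$

Put $\Phi_\mu(\alpha)=\int(F(\alpha-t)-F(t))\,\mu(dt)$. Assertion i) below is an $l_q$ analogue of the quadratic growth of the Euclidean objective (see Minsker and Strawn [12]).

**Lemma 3.2** *For $\mu\in\mathcal N_d$, $\Phi_\mu$ has a unique minimizer $\tilde m(\mu)$, which lies in $4B$. For all $\mu,\nu\in\mathcal N_d$ and $\alpha\in4B$:*

*i) $\Phi_\mu(\alpha)-\Phi_\mu(\tilde m(\mu))\ge c\|\alpha-\tilde m(\mu)\|^q$;*

*ii) $\|\nabla\Phi_\mu(\alpha)-\nabla\Phi_\nu(\alpha)\|_*\le Cb\,\Delta(\mu,\nu)$;*

*iii) $\|\tilde m(\mu)-\tilde m(\nu)\|^{q-1}\le Cb\,\Delta(\mu,\nu)$;*

*iv) $\|\tilde m(\mu)-m(\mu)\|\le2\delta$.*

**Lipschitz weights.** Let $\rho_\mu^*(t)=\max(\|t-\tilde m(\mu)\|,\delta)$. The equation $\nabla\Phi_\mu(\tilde m(\mu))=0$ reads

$$\int\rho^*_\mu(t)^{1-q}J(\tilde m_i(\mu)-t_i)\,\mu(dt)=0,\qquad i=1,\dots,d.\tag{3.3}$$

Once the weights are frozen, as in the algorithm of Weiszfeld [14], these equations are uncoupled. The weights are real-valued, so inf-convolution regularizes them at no dimensional cost.

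By Lemma 3.2 iii) and the inequality $z\le\sqrt\varepsilon+\varepsilon^{1-q/2}z^{q-1}$ for $z\geq 0$,

$$\|\tilde m(\mu)-\tilde m(\nu)\|\le\sqrt\varepsilon+A\,\Delta(\mu,\nu),\qquad A=Cb\,\varepsilon^{1-q/2}.$$

Define $\rho_\mu(t)=\inf_{\nu\in\mathcal N_d}\big(\rho^*_\nu(t)+A\,\Delta(\mu,\nu)\big)$. This function is 1-Lipschitz in $t$, and

$$\delta\le\rho_\mu\le\rho_\mu^*\le\rho_\mu+\sqrt\varepsilon\le2\rho_\mu,\qquad|\rho_\mu-\rho_\nu|\le A\,\Delta(\mu,\nu).\tag{3.4}$$

Since $\rho_\mu\le5$ on $B$, we also have

$$Z_\mu:=\int\rho_\mu^{1-q}\,d\mu\ge c .$$

**Clipped equations.** For $x\in\mathbb R$, $s>0$ and $r\ge\delta$, let $k=k(r)=r\min(r,1)/\varepsilon$ and

$$w(x,s,r)=r^{1-q}\big(\min(\max(|x|,s),ks)\big)^{q-2},\qquad\psi(x,s,r)=x\,w(x,s,r),$$

$$\omega(x,s,r)=r^{1-q}\min\Big(\frac{|x|^q}{ks^{q-1}},\ k^{q-2}|x|\Big).$$

Thus $\psi$ equals $r^{1-q}J(x)$ for $s\le|x|\le ks$, and is linear in $x$ on the remaining pieces. Put

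$$\theta=\delta^{(q-2)/q},\qquad\Gamma(r)=r^{1-q}k^{q-2},\qquad\Lambda_\tau=\varepsilon^{2-q},\qquad\Lambda_\pi=\varepsilon^{2-q}\max(1,\delta^{q-3}).$$

For all $r\ge\delta$,

$$\varepsilon/r^2\le1/k\le\theta^q<1,\qquad r\,\Gamma(r)\le\Lambda_\tau,\qquad\Gamma(r)\le\Lambda_\pi .\tag{3.5}$$

The functions $\psi$ and $\omega$ are continuous, and piecewise $C^1$ in each variable. The derivative bounds below hold almost everywhere and are used in integrated form.

**Lemma 3.3** *We have:*

*i) $r^{1-q}s^{q-2}\le w\le\Gamma s^{q-2}$ and $0\le\omega\le\Gamma|x|$;*

*ii) $w\le\partial_x\psi\le qw$, $\ |\partial_s\psi|\le q(w+s^{q-3}\omega)$ and $|\partial_r\psi|\le C|\psi|/r$;*

*iii) $\partial_s\omega\le0$, $\ |\partial_x\omega|\le q\min\big(\Gamma,\ \theta(\omega/s+r^{1-q})\big)$ and $|\partial_r\omega|\le C\omega/r$;*

*iv) $\sqrt\varepsilon\,|\psi|/r\le sw+s^{q-2}\omega$;*

*v) $|\psi-r^{1-q}J(x)|\le r^{1-q}s^{q-1}+\omega^{\frac1{q-1}}\big(r^{1-q}|x|^q/k\big)^{\frac{q-2}{q-1}}$.*

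In each coordinate we determine a location and a scale jointly, in the spirit of Huber's Proposal 2 [9]. Let $s_0=\delta d^{-1/q}$ and fix a coordinate $i$, which is omitted from the notation when possible. With $\psi,\omega,w$ evaluated at $(a-t_i,s,\rho_\mu(t))$, set

$$P_\mu(a,s)=\int\psi\,d\mu,\qquad Q_\mu(a,s)=(s-s_0)Z_\mu-\int\omega\,d\mu,\qquad D_\mu(a,s)=\int w\,d\mu .$$

By (3.4), (3.5) and Lemma 3.3 i), the integrands are bounded in $t$, locally uniformly in $(a,s)$. Whenever $Q_\mu(a,s)=0$, we have

$$\int\omega\,d\mu\le sZ_\mu,\qquad s^{q-2}Z_\mu\le D_\mu(a,s).\tag{3.6}$$

**Lemma 3.4** *For every $a$, the equation $Q_\mu(a,s)=0$ has a unique solution $s=s_\mu(a)\ge s_0$, and $s_\mu$ is $3q\theta$-Lipschitz. The function $\Psi_\mu(a)=P_\mu(a,s_\mu(a))$ is continuous, and its lower derivative at $a$ is at least $D_\mu(a,s_\mu(a))/2$. It has a unique zero.*

We denote this zero by $T_i(\mu)$ and the corresponding scale by $s_i(\mu)$. We write $T(\mu)$ and $\mathbf s(\mu)$ for the vectors with these coordinates.

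**Lemma 3.5** *For all $\mu\in\mathcal N_d$, $\ \|T(\mu)-\tilde m(\mu)\|\le C\delta$ and $\|\mathbf s(\mu)\|\le C\delta$.*

**Lemma 3.6** *The map $T$ is $CL$-Lipschitz on $(\mathcal N_d,\Delta)$, where*

$$L=\Lambda_\Delta+b\,\delta^{2-q}+b\,\delta\,\varepsilon^{(1-q)/2}.$$

**Proof of Theorem 2.2** By Lemmas 3.2 iv) and 3.5, $T$ is a $C\delta$-approximation. We compare the three terms of $L$, written as powers of $1/\delta$.

- For $\Delta=\tau$, the exponents are $q(q-2)$, $q-2$ and $q(q-1)/2-1$. The first is the largest.
- For $\Delta=\pi$ and $q\ge3$, they are $q(q-2)$, $q-1$ and $q(q-1)/2$. The first is the largest.
- For $\Delta=\pi$ and $2<q<3$, they are $q^2-3q+3$, $q-1$ and $q(q-1)/2$. The last is the largest.

This gives the dimension-free bounds. It remains to prove that $L_\Delta(\delta,d)\le Cb\,\delta^{2-q}d^{1-2/q}$. For this we use the iterative localization of Feldman, Koren and Talwar [7].

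Let $|.|_2$ be the Euclidean norm, so that $\|x\|^2\le|x|_2^2\le d^{1-2/q}\|x\|^2$. Put $\delta_j'=2^{2-j}$, $\lambda_j=c_1(\delta'_j)^{q-2}d^{2/q-1}$, $U_0=0$ and

$$U_{j+1}(\mu)=\mathrm{Argmin}_{\alpha\in4B}\Big(\Phi_\mu(\alpha)+\frac{\lambda_j}2|\alpha-U_j(\mu)|_2^2\Big).$$

Suppose that $\|U_j(\mu)-\tilde m(\mu)\|\le\delta'_j$, as is the case for $j=0$. Comparing with $\alpha=\tilde m(\mu)$ and using Lemma 3.2 i), we get

$$c\,\|U_{j+1}(\mu)-\tilde m(\mu)\|^q\le c_1(\delta'_j)^q/2 .$$

If $c_1=c_1(q,\kappa)$ is small, the supposition therefore holds for all $j$.

Adding the strong convexity inequalities of the two problems for $\mu$ and $\nu$, and using Lemma 3.2 ii), we obtain

$$|U_{j+1}(\mu)-U_{j+1}(\nu)|_2\le|U_j(\mu)-U_j(\nu)|_2+Cb\,\Delta(\mu,\nu)/\lambda_j .$$

Stop at the first $j$ with $\delta'_j\le\delta$. Since $q>2$, the numbers $1/\lambda_j$ increase geometrically. Hence $U_j$ is a $3\delta$-approximation with Lipschitz constant at most $Cb\,\delta^{2-q}d^{1-2/q}$. □

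**Proof of Lemma 3.2** Since $|\Phi_\mu-\varphi_\mu|\le\delta$ and $\Phi_\mu(0)=0$, Remark 1.2 shows that minimizers exist and lie in $4B$.

For unit vectors $u,v$, the inequality of Clarkson [5] reads $\|\frac{u+v}2\|^q+\|\frac{u-v}2\|^q\le1$. As $1+\langle Jv,u\rangle\le\|u+v\|$, it gives

$$1-\langle Jv,u\rangle\ge c\|u-v\|^q .$$

Let $\alpha\ne\beta$ in $4B$, let $\ell$ be the line through them, and put $E_\ell=\{t\in B:\mathrm{dist}(t,\ell)\ge\kappa/2\}$. Since $\mathrm{dist}(.,\ell)\le5$ on $B$, we have $\mu(E_\ell)\ge\kappa/10$. For $t\in E_\ell$, write $x=\alpha-t=\|x\|u$ and $y=\beta-t=\|y\|v$. Both norms lie in $[\kappa/2,5]$, hence are at least $\delta$, and

$$\langle S(x)-S(y),x-y\rangle=\|x\|(1-\langle Jv,u\rangle)+\|y\|(1-\langle Ju,v\rangle)\ge c\|u-v\|^q .$$

If $\|x\|\ne\|y\|$, then $u-v$ is $(1/\|x\|-1/\|y\|)$ times a point of the line $\ell-t$. Therefore $\big|\|x\|-\|y\|\big|\le C\|u-v\|$, and in all cases $\|x-y\|\le C\|u-v\|$. For $t\notin E_\ell$, the scalar product is nonnegative by convexity. Thus

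$$\langle\nabla\Phi_\mu(\alpha)-\nabla\Phi_\mu(\beta),\alpha-\beta\rangle\ge c\|\alpha-\beta\|^q .\tag{3.7}$$

This gives uniqueness, and i) follows by integration along a segment.

The map $x\mapsto x/\max(\|x\|,\delta)$ is $2/\delta$-Lipschitz with values in $B$. By Hölder's inequality, $J$ is $(q-1)$-Lipschitz from $(B,\|.\|)$ to the dual unit ball. So $S$ is bounded by 1 and $C/\delta$-Lipschitz, and ii) follows from (1.1). Assertion iii) follows from ii) and (3.7), with $\alpha=\tilde m(\mu)$ and $\beta=\tilde m(\nu)$.

For iv), suppose that $h=\tilde m(\mu)-m(\mu)$ satisfies $\|h\|>2\delta$. Keep the above notation with $\alpha=\tilde m(\mu)$ and $\beta=m(\mu)$. Let $\zeta(t)$ be the right derivative at $0$ of the convex function $\lambda\mapsto\|y+\lambda h\|$. The optimality of the two points gives

$$\int\zeta\,d\mu\ge0=\int\langle S(x),h\rangle\,d\mu .\tag{3.8}$$

If $\|x\|\ge\delta$, then $\langle S(x),h\rangle$ is the derivative of the same function at $\lambda=1$. It is at least $\zeta(t)$, and strictly larger on $E_\ell$ by strict convexity.

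If $\|x\|<\delta$, then $\|y\|>\delta$, so $\zeta(t)\le\|x\|-\|y\|<0$. In this case $\langle S(x),h\rangle$ is either $0$ or a convex combination of $0$ and the derivative at $\lambda=1$. It is again at least $\zeta(t)$. As $\mu(E_\ell)>0$, this contradicts (3.8). □

**Proof of Lemma 3.3** The minimum defining $\omega$ equals its first term exactly when $|x|\le ks$, and $|k'(r)|\le2k/r$. Assertions i) and ii) are then read off on the three regions $|x|<s$, $s<|x|<ks$ and $|x|>ks$. On the last one, $|\psi|=s^{q-2}\omega$.

The bounds on $\partial_s\omega$ and $\partial_r\omega$ are obtained in the same way, as is $|\partial_x\omega|\le q\omega/|x|\le q\Gamma$. If $|x|\ge k^{1/q}s$, then $\omega/|x|\le\theta\omega/s$. Otherwise,

$$\omega/|x|\le r^{1-q}(|x|/s)^{q-1}/k\le\theta r^{1-q}.$$

This proves iii).

Assertion iv) is clear if $|x|\le sr/\sqrt\varepsilon$. It is also clear if $|x|>ks$, because $\sqrt\varepsilon\le r$. In the remaining case, $s\le sr/\sqrt\varepsilon<|x|\le ks$, and (3.5) gives

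$$\frac{\sqrt\varepsilon}r|\psi|=\frac{\sqrt\varepsilon}r\,r^{1-q}|x|^{q-1}\le\frac\varepsilon{r^2}\,\frac{r^{1-q}|x|^q}s\le s^{q-2}\omega .$$

In v), the left-hand side is at most $r^{1-q}s^{q-1}$ on the first region and vanishes on the second. On the third it is at most $r^{1-q}|x|^{q-1}$, which there equals the last term of v). □

**Proof of Lemma 3.4** The function $Q_\mu(a,.)$ is continuous, increases at rate at least $Z_\mu$, and is nonpositive at $s_0$. This defines $s_\mu(a)$ and gives, for all $s>0$,

$$|s_\mu(a)-s|\le|Q_\mu(a,s)|/Z_\mu .\tag{3.9}$$

Fix $a$ and write $D=D_\mu(a,s_\mu(a))$. The integrals of $w$ and $\omega$ are continuous in $(a,s)$. By Lemma 3.3 and (3.6), on a neighborhood of $(a,s_\mu(a))$ we therefore have

$$|\partial_aQ_\mu|\le3q\theta Z_\mu,\qquad\partial_aP_\mu\ge3D/4,\qquad|\partial_sP_\mu|\le3qD .$$

The first bound and (3.9) give $|s_\mu(a')-s_\mu(a)|\le3q\theta|a'-a|$ for $a'$ near $a$. Since $a$ is arbitrary, $s_\mu$ is $3q\theta$-Lipschitz.

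The other two bounds show that the lower derivative of $\Psi_\mu$ at $a$ is at least $(3/4-9q^2\theta)D$. This is at least $D/2$ if $\delta_0$ is small. Finally, $D\ge Z_\mu s_0^{q-2}$ for every $a$, so $\Psi_\mu$ is an increasing bijection of $\mathbb R$. □

**Proof of Lemma 3.5** We drop the index $\mu$. Fix $i$, and put $\alpha=\tilde m_i(\mu)$, $a=T_i(\mu)$, $s=s_i(\mu)$ and $g=|a-\alpha|$. For $y\in\mathbb R$, let

$$H(y)=\int\rho^{1-q}J(y-t_i)\,d\mu,\qquad V(y)=\Big(\frac1Z\int\frac{\rho^{1-q}|y-t_i|^q}{k(\rho)}\,d\mu\Big)^{1/q},$$

and set $z_i=s_0+V(\alpha)$. We shall prove that $g$ and $s$ are at most $Cz_i$.

By Minkowski's inequality and (3.5), $V(a)\le V(\alpha)+\theta g$. The equation $Q(a,s)=0$ gives $(s-s_0)s^{q-1}\le V(a)^q$, so $s\le s_0+V(a)$. Hence

$$\max(s,V(a))\le z_i+\theta g .\tag{3.10}$$

Integrate Lemma 3.3 v), and use $P(a,s)=0$, Hölder's inequality and (3.6). We obtain

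$$|H(a)|\le Zs^{q-1}+(Zs)^{\frac1{q-1}}\big(ZV(a)^q\big)^{\frac{q-2}{q-1}}\le2Z(z_i+\theta g)^{q-1}.$$

Let $E=\int\rho^{1-q}|\alpha-t_i|^{q-2}d\mu$. By (3.3), (3.4), the Cauchy-Schwarz inequality and (3.5),

$$|H(\alpha)|\le q\int\frac{\sqrt\varepsilon}\rho\,\rho^{1-q}|\alpha-t_i|^{q-1}d\mu\le q\,(EZz_i^q)^{1/2}.$$

On the other hand, $J$ is increasing and $|J(x+h)-J(x)|\ge c|h|(|x|^{q-2}+|h|^{q-2})$. Consequently,

$$c\,(gE+Zg^{q-1})\le|H(a)-H(\alpha)|\le2Z(z_i+\theta g)^{q-1}+q\,(EZz_i^q)^{1/2}.$$

If $g>0$, the last term is at most $cgE+CZz_i^q/g$, with the same $c$. It follows that

$$c\,g^q\le2g(z_i+\theta g)^{q-1}+Cz_i^q .$$

For $\delta_0$ small, $\theta$ is small and this forces $g\le Cz_i$. By (3.10), $s\le Cz_i$ too.

We now sum over $i$. Since $\|\tilde m(\mu)-t\|\le2\rho(t)$ and $1/\min(\rho,1)\le1+\rho^{1-q}$,

$$\sum_{i=1}^dz_i^q\le C\Big(ds_0^q+\frac\varepsilon Z\int\frac{d\mu}{\min(\rho,1)}\Big)\le C\varepsilon\Big(1+\frac{1+Z}Z\Big)\le C\delta^q .\qquad\square$$

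**Proof of Lemma 3.6** The set $\mathcal N_d$ is convex and $\Delta$ derives from a norm. Arguing along segments, it suffices to show that for each $\mu\in\mathcal N_d$,

$$\|T(\nu)-T(\mu)\|\le CL\,\eta\quad\text{whenever }\eta=\Delta(\mu,\nu)\text{ is small enough}.\tag{3.11}$$

How small $\eta$ must be may depend on $\mu$, $d$ and $\delta$.

Write $a_i=T_i(\mu)$, $s_i=s_i(\mu)$, $D_i=D_\mu(a_i,s_i)$ and $Z=Z_\mu$. Assume $A\eta\le\delta/2$. By (3.4) and Lemma 3.5, for all $t$,

$$\frac12\le\frac{\rho_\nu(t)}{\rho_\mu(t)}\le2,\qquad\|T(\mu)-t\|\le C\rho_\nu(t).\tag{3.12}$$

Consider the residuals

$$R_i=\frac{|P_\nu(a_i,s_i)|}{D_i}+\frac{|Q_\nu(a_i,s_i)|}Z,$$

which vanish for $\nu=\mu$. We bound $R=(R_i)_{i\le d}$ by replacing first $\rho_\mu$ with $\rho_\nu$, and then $\mu$ with $\nu$.

*Change of the weights.* The bound $|\partial_r\psi|\le C|\psi|/r$ gives

$$|\psi(x,s,r')-\psi(x,s,r)|\le C|\psi(x,s,r)|\,|r'-r|/r\qquad\text{if }1/2\le r'/r\le2 .$$

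The same holds for $\omega$ and for $r^{1-q}$. By (3.4), Lemma 3.3 iv) and (3.6), the change in $P$ is at most

$$CA\eta\int\frac{|\psi|}{\rho_\mu}\,d\mu\le CA\eta\,\varepsilon^{-1/2}s_iD_i .$$

The change in $Q$ is at most $CA\eta\,\delta^{-1}s_iZ$, and $\delta^{-1}\le\varepsilon^{-1/2}$. Since $\|\mathbf s(\mu)\|\le C\delta$, the contribution to $\|R\|$ is at most

$$CA\,\delta\,\varepsilon^{-1/2}\eta\le Cb\,\delta\,\varepsilon^{(1-q)/2}\eta .$$

*Change of the measure.* Let $(f_i(x,r))_{i\le d}$ stand for either $(s_i^{2-q}\psi(x,s_i,r))_{i\le d}$ or $(\omega(x,s_i,r))_{i\le d}$. By Lemma 3.3,

$$|f_i|\le\Gamma|x|,\qquad|\partial_xf_i|\le q\Gamma,\qquad|\partial_rf_i|\le C\Gamma|x|/r .$$

Put $f(t)=\big(f_i(a_i-t_i,\rho_\nu(t))\big)_{i\le d}$. By (3.5) and (3.12), $\|f(t)\|\le C\Lambda_\tau$.

Let $t,t'$ satisfy $\rho_\nu(t)\le\rho_\nu(t')$. Varying first $r$ and then $x$, we bound the $i$-th coordinate of $f(t)-f(t')$ in absolute value by

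$$C\Lambda_\pi\Big(\frac{|a_i-t_i|}{\rho_\nu(t)}\|t-t'\|+|t_i-t_i'|\Big).$$

By (3.12), $f$ is therefore $C\Lambda_\pi$-Lipschitz. So (1.1) gives $\|\int f\,d(\nu-\mu)\|\le C\Lambda_\Delta\eta$.

The function $\rho_\nu^{1-q}$ is bounded by $\delta^{1-q}$ and is $q\delta^{-q}$-Lipschitz. Hence $|\int\rho_\nu^{1-q}d(\nu-\mu)|\le Cb\,\delta^{1-q}\eta$. In $Q$, this term is multiplied by $s_i-s_0\in[0,s_i]$. Recalling that $D_i\ge cs_i^{q-2}$ and $Z\ge c$, we see that the change of the measure contributes at most $C(\Lambda_\Delta+b\,\delta^{2-q})\eta$ to $\|R\|$. Altogether,

$$\|R\|\le CL\,\eta .\tag{3.13}$$

*From residuals to solutions.* As $\eta\to0$, $\nu$ tends weakly to $\mu$ and $\rho_\nu$ tends uniformly to $\rho_\mu$. The integrands $w$ and $\omega$ are bounded and continuous in $t$, and they converge uniformly in $t$ as $(\nu,a,s)\to(\mu,a_i,s_i)$. By (3.6), for $\eta$ small and $(a,s)$ in a fixed neighborhood of $(a_i,s_i)$, we thus have

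$$Z_\nu\ge Z/2,\qquad D_\nu(a,s)\ge D_i/2,\qquad|\partial_sP_\nu(a,s)|\le3qD_i .$$

By (3.9), $|s_\nu(a_i)-s_i|\le2R_i$, which tends to 0 with $\eta$. It follows that $|\Psi_\nu(a_i)|\le(1+6q)D_iR_i$.

Since $s_\nu$ is $3q\theta$-Lipschitz, the point $(a,s_\nu(a))$ stays in the above neighborhood for $a$ in a fixed interval around $a_i$. By Lemma 3.4, $\Psi_\nu$ increases at rate at least $D_i/4$ on this interval. For $\eta$ small, its zero therefore satisfies

$$|T_i(\nu)-a_i|\le4(1+6q)R_i .$$

There are finitely many coordinates, so (3.11) follows from (3.13). □

### 3.3 Proofs of Corollaries 2.2 and 2.3

**Proof of Corollary 2.2** For the first assertion, take $g(x)=T(\mu_x)$, where $T$ is a $\delta$-approximation given by Theorem 2.2.

For the second, use the family (3.1) with $p=N=\lfloor c_0\delta^{-q(q-1)}\rfloor$, $d=N+1$, $\mathcal C=[-1,1]^N$ and $|x|=N^{-1}\sum_j|x_j|$. Assumption **(A)** holds because

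$$\pi(\mu_x,\mu_{x'})\le\tau(\mu_x,\mu_{x'})=r^{q-1}|x-x'| .$$

The argument leading to (3.2) applies to $g$. It gives $\|g(\sigma)-g(\sigma^j)\|\ge2\delta N^{-1/q}$ for some $(\sigma,j)$, whereas $|\sigma-\sigma^j|=2/N$. The Lipschitz constant of $g$ is thus at least $\delta N^{1-1/q}\ge c\,\delta^{-q(q-2)}$. □

**Proof of Corollary 2.3** Use (3.1) with $N=2n$ and $\delta=(c_0/N)^{1/(q(q-1))}$, and draw $\sigma$ uniformly in $\{-1,1\}^N$. Let $I$ be the set of indices $j$ such that neither $re_j$ nor $-re_j$ is observed. It has at least $N/2$ elements, and given the sample, the signs $(\sigma_j)_{j\in I}$ are uniform.

By Lemma 3.1, reversing all these signs moves the median by at least $2a^*(N/2)^{1/q}>2\delta$. Hence $\|\hat m-m(\mu_\sigma)\|>\delta$ with conditional probability at least $1/2$. Averaging, the required bound holds for at least one $\sigma$. □
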